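# A short convergence proof for quasi-Newton penalty decomposition, with a correction to its stationarity claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main convergence theorem for PDA-QN, a quasi-Newton penalty decomposition algorithm for smooth optimization with finite bounds and a cardinality constraint. Assuming linear growth of the gradient and uniformly bounded, uniformly positive definite Hessian approximations, the theorem asserts that some accumulation point is feasible and, under Robinson's condition, Lu–Zhang stationary. We prove the feasibility assertions, in a stronger form, from one scalar inequality. The stationarity assertion is false as stated, and we give a strongly convex quadratic counterexample. Stationarity does follow from one projection inequality, with no constraint qualification, when the model gradients converge to the true gradient along the subsequence. For diagonal approximations, this holds if their entries are uniformly above half the curvature constant of the objective, and the factor one half cannot be lowered. With a simple safeguard on the diagonal entries, no curvature restriction is needed.

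## 1 Introduction

Many models in data analysis ask for a solution with few nonzero entries, each lying in a prescribed range. The resulting feasible set is not convex, but it is easy to project onto. Penalty decomposition methods exploit this by keeping two copies of the variable. One copy reduces the objective, the other stays feasible, and a growing penalty draws them together.

### 1.1 Problem Definition

We consider

$$
\min_{x\in C} f(x),\qquad C:=\{x\in\mathbb R^n \mid l\le x\le u,\ \|x\|_0\le s\}, \tag{P}
$$

where the bounds $l\le 0\le u$ are finite, $1\le s<n$, and $\|x\|_0$ counts the nonzero entries of $x$. The function $f$ is differentiable on $\mathbb R^n$, with gradient $g$, and twice continuously differentiable near $C$. It need not be convex.

Lu and Zhang [3] developed penalty decomposition for sparse problems and obtained stationarity by bounding multipliers under Robinson's constraint qualification (RCQ). The algorithm PDA-QN of [1] replaces $f$ in each penalty subproblem by a quadratic model centered at the previous outer iterate. Under Assumptions 1 and 2 below, the main theorem [1, Theorem 4.2] makes three assertions about the outer iterates $(x^j,y^j)$:

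- **(i)** A subsequence converges to a pair $(x^*,y^*)$ with $x^*=y^*$.
- **(ii)** There is an index set $\mathcal L$ with $|\mathcal L|=s$ and $x^*_{\mathcal L^c}=0$.
- **(iii)** If RCQ holds at $x^*$ for this $\mathcal L$, then $x^*$ is a generalized Lu–Zhang point.

Two other works are close to ours. Kanzow and Lapucci [4] analyze penalty decomposition for the true objective using only the two conditions that hold when the inner loop stops. They study feasibility by dividing the stopping test by the penalty parameter. We borrow both ideas.

Mousavi, Kimiaei, Babaie-Kafaki and Kungurtsev [2] study a successor of PDA-QN on symmetric sets. They secure convergence through projected-gradient reference steps and objective tests, and analyze the method without those steps conditionally. They show that polyhedral constraints need no further qualification [2, Lemma 2.4 and Theorem 2.6]. They also observe that a model step can overshoot and increase $f$ [2, Example 3.4]. Our counterexample makes the same overshoot persist through an entire run of PDA-QN.

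### 1.2 Main Contributions

#### 1.2.1 A Shorter Proof

The proof in [1] bounds the model values from below, studies accumulation points of the inner loop, invokes the restart rule, and bounds multipliers by a contradiction argument based on RCQ. Our proof of Theorem 3.1 needs none of these steps and uses no result of [1].

Under the original assumptions, it gives (i) and (ii) for every accumulation point, with a rate for $\|x^j-y^j\|$. It gives (iii) without RCQ, provided the model gradients converge to $g(x^*)$ along the subsequence.

#### 1.2.2 A Counterexample and Two Repairs

**We do not prove (iii) as stated, because it is false.** In Proposition 3.1, all hypotheses of [1, Theorem 4.2] hold and no accumulation point is a Lu–Zhang point.

For diagonal Hessian approximations, which are the ones used in [1], we recover (iii) at every accumulation point in two ways. Theorem 3.2 keeps the algorithm and adds a curvature hypothesis with an optimal constant. Theorem 4.1 keeps the hypotheses and adds a safeguard to the Hessian update.

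### 1.3 Paper Organization

Section 2 recalls the optimality conditions and the algorithm. Section 3 states the convergence results and the counterexample. Section 4 describes the safeguard, and Section 5 concludes. The proofs are collected in the Appendix.

## 2 Preliminaries

Norms are Euclidean, and superscripts on vectors and matrices count outer iterations. Let $D$ be the diameter of $C$. Since $0\in C$, we have $\|y\|\le D$ for all $y\in C$.

### 2.1 Optimality Conditions for Problem (P)

The set $C$ is the union of the finitely many compact boxes

$$
C_{\mathcal L}:=\{x\mid l\le x\le u,\ x_{\mathcal L^c}=0\},\qquad \mathcal L\subseteq\{1,\dots,n\},\quad|\mathcal L|=s .
$$

**Definition 2.1.** A point $x$ is a (generalized) *Lu–Zhang point* of (P) if, for some $\mathcal L$ with $x\in C_{\mathcal L}$,

$$
g(x)^T(v-x)\ge 0\qquad\text{for all } v\in C_{\mathcal L}. \tag{1}
$$

Varying one coordinate at a time shows that (1) has the following meaning: for $i\in\mathcal L$, $g_i(x)>0$ forces $x_i=l_i$, and $g_i(x)<0$ forces $x_i=u_i$. This is equivalent to the multiplier conditions used in [1],

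$$
g(x)-\lambda_1+\lambda_2+w=0,\quad 0\le\lambda_1\perp x-l,\quad 0\le\lambda_2\perp u-x,\quad w_{\mathcal L}=0 .
$$

Indeed, these conditions imply the sign rule. Conversely, let $\lambda_1$ and $\lambda_2$ be the positive and negative parts of $g(x)$ on $\mathcal L$ and zero elsewhere, and let $w=-g(x)$ on $\mathcal L^c$.

**Definition 2.2.** *RCQ* holds at $x\in C_{\mathcal L}$ if the vectors $(-q-v,\ q-\bar v,\ q_{\mathcal L^c})$ fill $\mathbb R^n\times\mathbb R^n\times\mathbb R^{n-s}$. Here $q,v,\bar v$ range over $\mathbb R^n$, subject to $v_i\ge0$ when $x_i=l_i$ and $\bar v_i\le0$ when $x_i=u_i$.

If $l<0<u$, then RCQ holds at every feasible point. For $i\notin\mathcal L$, no bound is active, so the three prescribed components determine the unrestricted unknowns $q_i,v_i,\bar v_i$. For $i\in\mathcal L$, only two components are prescribed and at least one of $v_i,\bar v_i$ is unrestricted. Set the other to zero and solve for the remaining two unknowns.

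### 2.2 The Quasi-Newton Penalty Decomposition Method

Fix $\rho_0>0$, $r>1$, and positive tolerances $\varepsilon_j\to0$, and put $\rho_j:=\rho_0r^j$. Iteration $j$ uses a symmetric positive definite matrix $H^{j-1}$ and the functions

$$
m_j(x):=g(x^{j-1})^T(x-x^{j-1})+\tfrac12(x-x^{j-1})^TH^{j-1}(x-x^{j-1}),
$$

$$
\Phi_j(x,y):=m_j(x)+\tfrac{\rho_j}{2}\|x-y\|^2 .
$$

**Algorithm 1 (PDA-QN [1, Algorithm 3]).** Take $x^{-1}\in\mathbb R^n$, $y^0_0\in C$, an initial matrix, and a restart level $\Upsilon>0$. For $j=0,1,2,\dots$:

1. For $\ell=0,1,\dots$, let $x^j_{\ell+1}$ minimize $\Phi_j(\cdot,y^j_\ell)$ over $\mathbb R^n$, and let $y^j_{\ell+1}$ minimize $\Phi_j(x^j_{\ell+1},\cdot)$ over $C$. Stop at the first such pair with $\|\nabla_x\Phi_j\|\le\varepsilon_j$, and call it $(x^j,y^j)$.
2. Choose the next matrix $H^j$.
3. If $\min_x\Phi_{j+1}(x,y^j)>\Upsilon$, restart with $y_0^{j+1}:=y^0_0$. Otherwise set $y_0^{j+1}:=y^j$.

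Step 3 is the restart test of Lu and Zhang [3], applied to the model. Theorem 3.1 and Proposition 3.1 hold whatever test chooses between the two starting points. No result below depends on the value of $\Upsilon>0$.

The inner loop is finite. Each time the stopping test fails, the next $x$-update lowers $\Phi_j$ by at least $\varepsilon_j^2/(2\|H^{j-1}\|+2\rho_j)$. The $y$-update does not raise $\Phi_j$, and $\Phi_j\ge\min m_j>-\infty$.

On exit from the inner loop, we know two things:

$$
y^j \text{ is a nearest point to } x^j \text{ in } C, \tag{2}
$$

$$
\eta^j:=\nabla m_j(x^j)+\rho_j(x^j-y^j)\quad\text{satisfies}\quad\|\eta^j\|\le\varepsilon_j. \tag{3}
$$

## 3 Convergence Analysis

We use the two assumptions of [1].

**Assumption 1 (gradient).** There is $\gamma>0$ such that $\|g(x)\|\le\gamma(1+\|x\|)$ for all $x\in\mathbb R^n$.

**Assumption 2 (Hessian approximations).** The eigenvalues of all the matrices used lie in a fixed interval $[\lambda_{\min},\lambda_{\max}]$ with $\lambda_{\min}>0$.

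In [1], Assumption 1 is written separately inside and outside a ball. That form implies ours after a change of $\gamma$.

**Theorem 3.1.** *Let PDA-QN generate $\{(x^j,y^j)\}$ under Assumptions 1 and 2.*

*(i) We have $\|x^j-y^j\|=O(1/\rho_j)$. Hence the sequence is bounded, it has a convergent subsequence, and every accumulation point satisfies $x^*=y^*\in C$.*

*(ii) If $x^j\to x^*$ along an infinite index set $J$, there is $\mathcal L$ with $|\mathcal L|=s$ such that $y^j\in C_{\mathcal L}$ for infinitely many $j\in J$. In particular, $x^*_{\mathcal L^c}=0$.*

*(iii) If, in addition,*

$$
\nabla m_j(x^j)=g(x^{j-1})+H^{j-1}(x^j-x^{j-1})\ \longrightarrow\ g(x^*)\qquad(j\in J), \tag{4}
$$

*then $x^*$ is a Lu–Zhang point with this $\mathcal L$. Condition (4) holds whenever $x^j-x^{j-1}\to0$ along $J$, and so whenever the whole sequence converges.*

The proof in [1] uses (4) without establishing it. It treats a convergent subsequence as the whole sequence and then passes to the limit in an equation containing both $x^j$ and $x^{j-1}$. However, the predecessors of a convergent subsequence need not have the same limit. The next result shows that this gap cannot be closed under the original hypotheses. Here $e_1$ is the first coordinate vector.

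**Proposition 3.1.** *Fix $1\le s<n$, the parameters of PDA-QN, and $0<\lambda_{\min}\le\lambda_{\max}$. Choose $a>2\lambda_{\max}$ and $b>0$ with $(a-2\lambda_{\max})b\ge\sup_j\varepsilon_j$. Let*

$$
f(x)=\tfrac a2\|x\|^2,\qquad -l=u=(b,\dots,b)^T,\qquad x^{-1}=y^0_0=be_1 .
$$

*Then Assumption 1 holds, and RCQ holds at every feasible point. For every choice of diagonal matrices satisfying Assumption 2, we have $y^j\in\{be_1,-be_1\}$ for all $j$, and no accumulation point of $\{x^j\}$ is a Lu–Zhang point.*

For instance, take $f(x)=2\|x\|^2$ on $[-1,1]^2$, with $s=1$, identity matrices, and $\varepsilon_j\le2$. Starting from $e_1$, every $y^j$ is a global *maximizer* of $f$ on $C$.

The proposition also covers the Hessian update that performs best in the experiments of [1], namely [1, Algorithm 5]. That update clips the diagonal entries to an interval that does not depend on $f$.

The failure comes from a model that is too flat. To quantify this, fix $M\ge0$ such that

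$$
f(v)\le f(y)+g(y)^T(v-y)+\tfrac M2\|v-y\|^2\qquad\text{for all } v,y\in C. \tag{5}
$$

Such a constant exists. Taylor's theorem handles sufficiently close pairs, and boundedness of $f$ and $g$ on the compact set $C$ handles the rest. Any Lipschitz constant of $g$ on the box $[l,u]$ will do.

From now on, write $p^j:=y^j-y^{j-1}$.

**Lemma 3.1.** *Under Assumptions 1 and 2, with diagonal matrices, there is a constant $c$ such that, for all large $j$,*

$$
g(y^{j-1})^Tp^j\le-(p^j)^TH^{j-1}p^j+c/\rho_j .
$$

**Theorem 3.2.** *Suppose that Assumptions 1 and 2 hold, the matrices are diagonal, and $\lambda_{\min}>M/2$. Then $x^j-x^{j-1}\to0$, and every accumulation point of $\{x^j\}$ is a Lu–Zhang point.*

The factor $1/2$ cannot be lowered. In Proposition 3.1, (5) holds with $M=a$, and the constant matrix $\lambda I$ is allowed for any $0<\lambda<M/2$.

## 4 A Practical Safeguard for PDA-QN

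The constant $M$ is usually unknown. We therefore use the standard device of increasing a curvature estimate whenever a quadratic upper bound fails; see, for example, [5]. Choose any $\sigma>0$, and replace Step 2 of Algorithm 1 by the following step.

**Step 2′.** If $j\ge1$ and

$$
f(y^j)>f(y^{j-1})+g(y^{j-1})^Tp^j+\tfrac\sigma2\|p^j\|^2, \tag{6}
$$

double $\sigma$. Then compute a diagonal proposal $\operatorname{diag}(h_i)$ by any rule, and set $H^j:=\operatorname{diag}(\max\{h_i,\sigma\})$.

This costs one evaluation of $f$ and $g$ at $y^j$ per outer iteration. No step is rejected or recomputed.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and that the initial matrix and the proposals are diagonal and satisfy Assumption 2. Then PDA-QN with Step 2′ satisfies conclusions (i) and (ii) of Theorem 3.1, and every accumulation point of $\{x^j\}$ is a Lu–Zhang point.*

## 5 Conclusion

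The feasibility assertions of [1, Theorem 4.2] follow directly from the stopping test. The stationarity assertion fails under the original hypotheses. Once the model gradients converge to the true gradient, it follows from the projection inequality, without RCQ. For diagonal approximations, this convergence is ensured by either $\lambda_{\min}>M/2$ or Step 2′.

## Appendix

### A.1 Proof of Theorem 3.1

(i) Put $d^j:=x^j-y^j$. For $j\ge1$, the definition of $\eta^j$ in (3) rearranges to

$$
(H^{j-1}+\rho_jI)\,d^j=\eta^j-g(x^{j-1})+H^{j-1}(x^{j-1}-y^j).
$$

Both $\|x^{j-1}\|$ and $\|x^{j-1}-y^j\|$ are at most $D+\|d^{j-1}\|$. By (3) and Assumptions 1 and 2, there is therefore a constant $K$ with

$$
\rho_j\|d^j\|\le K\,(1+\|d^{j-1}\|). \tag{7}
$$

Once $\rho_j\ge2K$, this gives $\|d^j\|\le\max\{1,\|d^{j-1}\|\}$. So $\{d^j\}$ is bounded, and (7) then yields $\|d^j\|=O(1/\rho_j)$. The remaining claims follow because $y^j$ lies in the compact set $C$.

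(ii) There are finitely many boxes $C_{\mathcal L}$, so one of them contains $y^j$ for infinitely many $j\in J$. It is closed, so it contains $x^*$.

(iii) For these $j$, (2) shows that $y^j$ is the projection of $x^j$ onto the convex set $C_{\mathcal L}\subseteq C$. Hence, for every $v\in C_{\mathcal L}$,

$$
\big(\nabla m_j(x^j)-\eta^j\big)^T(v-y^j)=-\rho_j(x^j-y^j)^T(v-y^j)\ge0 .
$$

Passing to the limit with (3) and (4) gives (1) at $x^*$.

Finally, if $x^j-x^{j-1}\to0$ along $J$, then (4) follows from Assumption 2 and the continuity of $g$ at $x^*$. ∎

### A.2 Proof of Proposition 3.1

Since $g(x)=ax$, Assumption 1 holds, both in our form and in that of [1]. RCQ holds because $l<0<u$.

All inner and outer iterates lie on the first coordinate axis. Indeed, the $x$-update is

$$
x^j_{\ell+1}=(H^{j-1}+\rho_jI)^{-1}\big((H^{j-1}-aI)x^{j-1}+\rho_jy^j_\ell\big),
$$

which preserves the axis because the matrices are diagonal. For a point on the axis, the unique nearest point in $C$ is obtained by clipping its first entry to $[-b,b]$. The restart point also lies on the axis.

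Write $x^j=\xi_je_1$. We show by induction that $|\xi_j|\ge b$, starting from $\xi_{-1}=b$. Suppose that $|\xi_{j-1}|\ge b$ but $|\xi_j|<b$. Then $x^j\in C$, so $y^j=x^j$. With $h$ the first diagonal entry of $H^{j-1}$, (3) gives

$$
\varepsilon_j\ge|(a-h)\xi_{j-1}+h\xi_j|>(a-h)b-hb\ge(a-2\lambda_{\max})b\ge\varepsilon_j,
$$

a contradiction.

Thus $y^j=\pm be_1$ for all $j$. By Theorem 3.1(i), every accumulation point $x^*$ equals $be_1$ or $-be_1$. Every box $C_{\mathcal L}$ contains $v=0$, and $g(x^*)^T(0-x^*)=-ab^2<0$. So (1) fails for every $\mathcal L$. ∎

### A.3 Proof of Lemma 3.1

All $O(\cdot)$ constants below are independent of $j$ and $\ell$.

*Restarts eventually stop.* By Theorem 3.1(i) and $\rho_j=r\rho_{j-1}$,

$$
\min_x\Phi_j(x,y^{j-1})\le\Phi_j(x^{j-1},y^{j-1})=\tfrac{\rho_j}2\|x^{j-1}-y^{j-1}\|^2\longrightarrow0 .
$$

Since $\Upsilon>0$, we have $y^j_0=y^{j-1}$ for all large $j$. Fix such a $j$, and drop the superscript from the inner iterates.

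*Inner steps are short.* Let $H$ be the matrix of the model $m_j$, and let $t$ be the minimizer of $m_j$, so that $\nabla m_j(x)=H(x-t)$. We have $\|t-x^{j-1}\|\le\|g(x^{j-1})\|/\lambda_{\min}$, so $t$ is bounded uniformly in $j$. The $x$-update reads

$$
x_{\ell+1}=y_\ell+(H+\rho_jI)^{-1}H(t-y_\ell). \tag{8}
$$

Since $y_{\ell+1}$ is at least as close to $x_{\ell+1}$ as $y_\ell$ is,

$$
\|y_{\ell+1}-y_\ell\|\le2\|x_{\ell+1}-y_\ell\|\le\delta_j:=\frac{2\lambda_{\max}(\|t\|+D)}{\rho_j}=O(1/\rho_j). \tag{9}
$$

*Each coordinate moves toward $t$ or jumps to zero.* Fix $i$, and let $S_i$ be the closed interval with endpoints $(y_0)_i$ and $t_i$. As $H$ is diagonal, (8) places $(x_{\ell+1})_i$ between $(y_\ell)_i$ and $t_i$.

The point $y_{\ell+1}$ is the projection of $x_{\ell+1}$ onto some box $C_{\mathcal L}$. Its $i$th entry is therefore either $0$ or the result of clipping $(x_{\ell+1})_i$ to $[l_i,u_i]$. In the second case it still lies between $(y_\ell)_i$ and $t_i$, because $(y_\ell)_i\in[l_i,u_i]$.

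By induction, $(y_\ell)_i$ stays in the convex hull of $S_i\cup\{0\}$. If it ever leaves $S_i$, its first exit is a jump to $0$, and (9) gives $\operatorname{dist}(0,S_i)\le\delta_j$. In either case, $\operatorname{dist}(y^j_i,S_i)\le\delta_j$.

*Summation over the coordinates.* Choose $v_i\in S_i$ with $|v_i-y^j_i|\le\delta_j$. Then $(v_i-y_i^{j-1})(v_i-t_i)\le0$ for each $i$. Weighting by the diagonal entries of $H$ and summing gives

$$
(v-y^{j-1})^TH(v-t)\le0 .
$$

All factors are uniformly bounded, so replacing $v$ by $y^j$ changes the left side by $O(1/\rho_j)$. Hence $(p^j)^T\nabla m_j(y^j)\le O(1/\rho_j)$.

Finally, Theorem 3.1(i) and the boundedness of $\nabla^2f$ near $C$ give

$$
\nabla m_j(y^j)=g(x^{j-1})+H(y^j-x^{j-1})=g(y^{j-1})+Hp^j+O(1/\rho_j).
$$

Since $\|p^j\|\le D$, the lemma follows. ∎

### A.4 Proof of Theorem 3.2

Put $\kappa:=\lambda_{\min}-M/2>0$. By (5) and Lemma 3.1, for all large $j$,

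$$
f(y^j)\le f(y^{j-1})-\kappa\|p^j\|^2+c/\rho_j . \tag{10}
$$

The function $f$ is bounded on $C$, and $\sum_j1/\rho_j<\infty$. Summing (10) therefore gives $\sum_j\|p^j\|^2<\infty$. By Theorem 3.1(i), $x^j-x^{j-1}\to0$. Theorem 3.1(iii) now applies to every convergent subsequence. ∎

### A.5 Proof of Theorem 4.1

By (5), inequality (6) can hold only when $\sigma<M$. So $\sigma$ is doubled finitely often and reaches a final value $\bar\sigma$. The matrices actually used then satisfy Assumption 2 with upper bound $\max\{\lambda_{\max},\bar\sigma\}$. Hence Theorem 3.1 and Lemma 3.1 apply.

For all large $j$, inequality (6) fails with $\sigma=\bar\sigma$, and every diagonal entry of $H^{j-1}$ is at least $\bar\sigma$. Lemma 3.1 thus gives (10) with $\kappa=\bar\sigma/2$. The summation in Section A.4 completes the proof. ∎
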